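# ON THE DEVIATIONS OF THE OPTIMAL MATCHING COST OF PLANAR GAUSSIAN SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the empirical measure of $n$ independent points drawn from the standard Gaussian measure $\mu$ on $\mathbb R^2$, and let $F_n=n\mathrm W_2^2(\mu_n,\mu)$. We prove that, for every real $t<\frac12$,
$$\mathbb E\,e^{t(F_n-\mathbb EF_n)}\sim\Psi(t)\,(\log n)^{t^2},$$
where $\Psi$ is explicit in terms of the Barnes function. Both tails of $F_n-\mathbb EF_n$ are found up to a factor $1+o(1)$ for deviations at most $(\log n)^{1/25}$, and the logarithm of the right tail is found to first order for all larger deviations. On the left, for fixed $0<c<1$,
$$\mathbb P\big(F_n\le\tfrac14c^2(\log n)^2\big)=\exp\big(-n^{1-c+o(1)}\big).$$
The main tools are a weighted estimate of the transport energy at the edge of the sample and the entropy method.

*Key words and phrases:* optimal matching, Gaussian sample, precise deviations, Mehler kernel, entropy method.

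## §1. Introduction

The optimal matching problem measures how far a random cloud of points lies from the law that produced it. For two measures $\nu,\nu'$ on $\mathbb R^2$ with the same finite mass, write
$$\mathrm W_2^2(\nu,\nu')=\inf\int|x-y|^2\,d\pi(x,y),$$
where $\pi$ ranges over the measures with marginals $\nu$ and $\nu'$. If $X_1,\dots,X_n$ are independent with law $\mu$ and $\mu_n=\frac1n\sum_i\delta_{X_i}$, the total matching cost is
$$F_n=n\,\mathrm W_2^2(\mu_n,\mu).$$

For the uniform law on the unit square, the mean cost has order $\log n$ by the Ajtai–Komlós–Tusnády theorem [1]. Following a prediction of [11], L. Ambrosio, F. Stra and D. Trevisan [4] proved that in this case
$$\mathbb EF_n\sim\frac{\log n}{4\pi}.\tag{1}$$

From now on, $\mu$ is the standard Gaussian measure on $\mathbb R^2$. The main theorem of M. Ledoux's paper [16] states that
$$\frac1C\log n\le\mathbb EF_n\le C(\log n)^2.\tag{2}$$
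The lower bound was conjectured there to be the true order, but M. Talagrand [20] showed that the upper bound is. E. Caglioti and F. Pieroni [10] then obtained
$$\mathbb EF_n\sim\tfrac14(\log n)^2,\tag{3}$$
and other exponents, dimensions and radial laws are treated in [9].

More is known in compact settings. Y. Xu [21] expands the mean cost up to a vanishing error. S. Feng and G. Mordant [13] find the limit law of the centered cost on the flat torus, after the analysis of smoothed samples in [17]. For the planar Gaussian model, the deviation estimate usually available comes from Gaussian concentration. Since $\sqrt{F_n}$ is a 1-Lipschitz function of the sample,
$$\mathbb P\big(|\sqrt{F_n}-\mathbb E\sqrt{F_n}|\ge y\big)\le2e^{-y^2/2},\qquad y\ge0.\tag{4}$$
This only locates $F_n$ in a window of width $\log n$.

Our aim is to pass from the estimates (2) and (3) on the mean to sharp estimates on the tails. Set $\overline F_n=F_n-\mathbb EF_n$. With $\gamma$ Euler's constant and $G$ the Barnes function, define
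$$\Psi(t)=2^{-t^2}\Big(\frac{e^{1-2\gamma}}{2\pi}\Big)^{t/2}\sqrt{\frac{\Gamma(1-2t)}{G(1-2t)}},\qquad t<\tfrac12.\tag{5}$$
Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_0$ standard normal and $\xi_k$, $k\ge1$, chi-square with $k+1$ degrees of freedom. Set
$$S_n=\sqrt{2\log(2e)}\;\xi_0+\sum_{1\le k\le\frac14\log n}\frac{\xi_k-(k+1)}k.\tag{6}$$

**Theorem 1.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^2$.*

(i) *For every fixed real $t<\frac12$, as $n\to\infty$,*
$$\mathbb E\,e^{t\overline F_n}=\Psi(t)\,(\log n)^{t^2}\Big[1+O\big((\log n)^{-1/15}\big)\Big].$$
*For $t\ge\frac12$, the expectation is infinite.*

(ii) *Uniformly in $0\le x\le(\log n)^{1/25}$,*
$$\frac{\mathbb P(\overline F_n>x)}{\mathbb P(S_n>x)}\to1,\qquad\frac{\mathbb P(\overline F_n<-x)}{\mathbb P(S_n<-x)}\to1.$$

The right tail changes nature at $x=\log\log n$.

**Corollary 2.** (i) *For fixed $0<t<\frac12$, respectively fixed $t<0$, the probability of $\{\overline F_n>2t\log\log n\}$, respectively of $\{\overline F_n<2t\log\log n\}$, is equivalent to*
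$$\frac{\Psi(t)\,(\log n)^{-t^2}}{|t|\sqrt{4\pi\log\log n}}.$$

(ii) *For fixed $\varepsilon>0$, uniformly in $(1+\varepsilon)\log\log n\le x\le(\log n)^{1/25}$,*
$$\mathbb P(\overline F_n>x)\sim\Big(\frac{e^{1-2\gamma}}{4\pi}\log n\Big)^{1/4}e^{-x/2}.$$

The next statement covers larger deviations.

**Theorem 3.** (i) *For all sufficiently large $n$ and every $x\ge0$,*
$$\tfrac13\,e^{-x/2}\le\mathbb P(\overline F_n>x)\le e^{-x/2+\sqrt{x\log\log n}}.$$

(ii) *For every fixed $0<c<1$,*
$$\mathbb P\big(F_n\le\tfrac14c^2(\log n)^2\big)=\exp\big(-n^{1-c+o(1)}\big).$$

By (3) and part (i), for $c>1$ the probability that $F_n\ge\frac14c^2(\log n)^2$ is $\exp\big(-\frac18(c^2-1+o(1))(\log n)^2\big)$. Inequality (4) gives only the constant $\frac18(c-1)^2$. On the left, it misses the speed altogether. Part (ii) shows in particular that a cost of the order $\log n$ conjectured in [16] has probability at most $\exp(-n^{1-o(1)})$.

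At the central scale, Theorem 1 contains the asymptotic normality of $\overline F_n$, and the proof gives along the way
$$\operatorname{Var}F_n=2\log\log n+2(1+\gamma-\log2)+\frac{\pi^2}3+o(1).\tag{7}$$
Part (i) of Theorem 1 is a real-parameter form of mod-Gaussian convergence (cf. [14]). The exponents $\frac1{15}$ and $\frac1{25}$ are not optimized. We do not determine the left tail for $(\log n)^{1/25}\ll x\ll(\log n)^2$, and we do not treat the two-sample problem.

The proof compares $F_n$ with a quadratic statistic built on the inverse of the Ornstein–Uhlenbeck operator. This linearization comes from [11, 4, 16], and its use for fluctuations from [17, 13]. Bounding the effect of one point by Kantorovich potentials is an idea of E. del Barrio and J.-M. Loubes [6]. The difficulty here is the edge of the sample, where the linearization fails. We bound the transport energy there with exponential weights, in the manner of Agmon estimates. A Hardy inequality then gains a factor $\log n$, which is enough for the entropy method.

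Section 2 gathers deterministic transportation bounds and Section 3 localizes the energy. Section 4 proves that the linearization error is exponentially concentrated, and Section 5 studies the quadratic statistic. Theorem 1, Corollary 2 and Theorem 3(i) are proved in Section 6, and Theorem 3(ii) in Section 7. Standard facts on Gaussian measures and on entropy may be found in [5, 7].

## §2. Transportation bounds

Throughout, $n$ is sufficiently large and $\ell=\log n$. In Sections 2–6, the letters $C,c$ denote positive numerical constants which may change. We write $\rho$ for the density of $\mu$, $\|\cdot\|_2$ for the norm of $\mathrm L^2(\mu)$, and $B(p,r)$ for discs. The disc $D(t)=\{|x|^2\le2t\}$ has area $2\pi t$, and $\mu(D(t)^c)=e^{-t}$. Set
$$\lambda=\ell-100\log\ell,\qquad\lambda_+=\ell+\ell^{1/10},\qquad h=\ell^{-3},\qquad K=\lfloor\ell^6\rfloor.$$

For $\mathbf x=(x_1,\dots,x_n)$, let $\nu=\frac1n\sum_i\delta_{x_i}$ and $F(\mathbf x)=n\mathrm W_2^2(\nu,\mu)$. Let $\tilde x$ be the point of $D(\lambda_+)$ nearest to $x$, and put $\widetilde{\mathbf X}=(\tilde X_1,\dots,\tilde X_n)$ and $\widetilde F_n=F(\widetilde{\mathbf X})$. The projection is a contraction and $n\int|x-\tilde x|^2d\mu\le e^{-\ell^{1/10}}$. Hence
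$$\sqrt{\widetilde F_n}\le\sqrt{F_n}+e^{-\ell^{1/10}/2},\qquad\mathbb P(\widetilde F_n\ne F_n)\le e^{-\ell^{1/10}}.\tag{8}$$
Together with (2) and (4), this gives
$$\mathbb P(\widetilde F_n\ge y)\le e^{-y/3}\quad(y\ge C\ell^2),\qquad\mathbb E(F_n-\widetilde F_n)^2\le e^{-c\ell^{1/10}}.\tag{9}$$

Call $\mathbf x$ *admissible* if its points are distinct, belong to $D(\lambda_+)$, and $F(\mathbf x)\le\ell^5$. Let $\Omega$ be the event that $\widetilde{\mathbf X}$ is admissible.

For distinct points, the optimal map from $\mu$ to $\nu$ is $T=\nabla\Phi$, where $\Phi$ is a maximum of affine functions with slopes $x_1,\dots,x_n$. The cells $A_i=\{T=x_i\}$ have mass $1/n$. Write $\Phi(z)=\frac12|z|^2+\psi(z)$, normalized by $\int\psi\,d\mu=0$. Then $T(z)=z+\nabla\psi(z)$, and the Poincaré inequality gives $n\|\psi\|_2^2\le n\|\nabla\psi\|_2^2=F$. By convexity of $\Phi$,
$$\psi\circ T-\psi\ge\tfrac12|\nabla\psi|^2.\tag{10}$$

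Let $\varphi(y)=\sup_z[-\psi(z)-\frac12|z-y|^2]$, which may be $+\infty$. Then $\varphi\ge-\psi$, and the supremum is attained at $z$ when $y=T(z)$. Thus $\frac12F=-n\int\psi\,d\mu-\sum_i\varphi(x_i)$, and for any other configuration the same potentials give a lower bound. If $\mathbf x^{i,y}$ denotes $\mathbf x$ with $x_i$ replaced by $y$, it follows that
$$F(\mathbf x)-F(\mathbf x^{i,y})\le2\psi(x_i)+2\varphi(y).\tag{11}$$
Keeping the cells fixed gives, in the other direction,
$$F(\mathbf x^{i,y})-F(\mathbf x)\le n\int_{A_i}\big(|z-y|^2-|z-x_i|^2\big)\,d\mu(z).\tag{12}$$

Part (a) of the first lemma is a local form of the classical $\mathrm L^2$–$\mathrm L^\infty$ estimate for monotone maps (cf. [2]).

**Lemma 4.** *Let $\mathbf x$ be admissible. For $p\in D(\lambda+3)$ set*
$$\delta(p)=7\Big(\int_{B(p,h)}|\nabla\psi|^2dz\Big)^{1/4}.$$
*Then $\delta(p)\le h/4$ and $n\int_{D(\lambda+3)}\delta^4d\mu\le C/\ell$. Moreover:*

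(a) *every segment $[x,T(x)]$ meeting $B(p,h/2)$ has length at most $\delta(p)$, so that $\psi$ is $\delta(p)$-Lipschitz on this disc;*

(b) *$\varphi(p)\le-\psi(p)+\frac12\delta(p)^2$ and $|\psi(p)|\le1/\ell$;*

(c) *$\psi\le C\ell^{-4/5}$ on $D(\lambda_+)$.*

*Proof.* On $B(p,h)$, the density $\rho$ is within a factor 2 of $\rho(p)\ge ce^{-\lambda}$. Therefore
$$\int_{B(p,h)}(\psi^2+|\nabla\psi|^2)\,dz\le Ce^\lambda F/n\le C\ell^{-95},$$
and $\delta\le\ell^{-20}$. By Fubini's theorem, $n\int\delta^4d\mu\le Ch^2F\le C/\ell$.

For (a), write $T(x)=x+d\,\mathbf e$ with $|\mathbf e|=1$, and suppose that $d>\delta(p)$. Choose $\kappa$ with $\delta(p)/6<\kappa\le\min(d/6,h/8)$. Consider $z=x+t\mathbf e+b$, where $3\kappa\le t\le d-3\kappa$ and $|b|\le\kappa$. Monotonicity of $T$ gives
$$\nabla\psi(z)\cdot(z-x)\ge(T(x)-z)\cdot(z-x)\ge t(d-t)-d\kappa-\kappa^2\ge\tfrac29\,t(d-t).$$
Since $|z-x|\le4t/3$, we get $|\nabla\psi(z)|\ge\kappa/2$. We may choose $t$ so that $x+t\mathbf e$ lies within $3\kappa$ of $B(p,h/2)$. Integration in $b$ then yields $\pi\kappa^4/4\le(\delta(p)/7)^4$, contradicting $\kappa>\delta(p)/6$.

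For (b), the function $z\mapsto-\psi(z)-\frac12|z-p|^2$ is concave. On $B(p,h/2)$ it is at most $-\psi(p)+\delta(p)|z-p|-\frac12|z-p|^2$. On the boundary circle it does not exceed its value at $p$, so by concavity the same holds outside. This proves the bound on $\varphi$. The bound on $|\psi(p)|$ follows from (a) and the first display.

For (c), let $R=\sqrt{2\lambda_+}$ and $d_0=R-\sqrt{2\lambda}\le C\ell^{-2/5}$. Take $y\in D(\lambda_+)\setminus D(\lambda)$, with projection $p$ on $D(\lambda)$. As $\Phi$ is $R$-Lipschitz, $\psi(y)-\psi(p)\le(R-|p|)(|y|-|p|)\le d_0^2$. □

**Lemma 5.** *Suppose that the points $x_j\in D(\lambda_+)$, $j\ne i$, are distinct, and that $f(y)=F(\mathbf x^{i,y})\le\ell^5$ for all $y\in D(\lambda_+)$. Then the oscillation of $f$ on $D(\lambda_+)$ is at most $C\ell^{-4/5}$.*

*Proof.* By continuity we may avoid the points $x_j$. Let $y,y'\in D(\lambda_+)$, and let $p$ be the projection of $y'$ on $D(\lambda)$. By (11) and Lemma 4, applied to $\mathbf x^{i,y}$, we have $f(y)-f(p)\le C\ell^{-4/5}$. Next, with $R$ and $d_0$ as above,
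$$|z-p|^2-|z-y'|^2\le2d_0\big(d_0+(|z|-R)_+\big).$$
Since $n\int(|z|-R)_+d\mu\le\ell^{-1/2}$, inequality (12) applied to $\mathbf x^{i,y'}$ gives $f(p)-f(y')\le C\ell^{-4/5}$. □

## §3. Localization of the energy

The total energy $n\|\nabla\psi\|_2^2$ is of order $\ell^2$. We show in this section that the part located outside $D(\lambda)$ is much smaller than $\ell$.

We begin with a Hardy inequality. Let $w$ be a bounded positive Lipschitz weight with $x\cdot\nabla w\le\frac14|x|^2w$. Let $f$ be locally Lipschitz, with $f$ and $\nabla f$ of polynomial growth. From $\int|x|^2f^2w\,d\mu=\int\operatorname{div}(xf^2w)\,d\mu$ and $2|f||x||\nabla f|\le\frac14|x|^2f^2+4|\nabla f|^2$, we get
$$\int|x|^2f^2w\,d\mu\le4\int f^2w\,d\mu+8\int|\nabla f|^2w\,d\mu.$$
Absorbing the first term on $\{|x|^2>8\}$,
$$\int|x|^2f^2w\,d\mu\le16\int|\nabla f|^2w\,d\mu+8\int_{\{|x|^2\le8\}}f^2w\,d\mu.\tag{13}$$

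For a numerical $\varepsilon\in(0,\frac14]$ to be fixed below, take
$$w(x)=\max\Big(\ell^{-5},\ \min\big(1,e^{\varepsilon(|x|^2/2-\lambda)}\big)\Big),\qquad v=w-\ell^{-5}.$$
Then $|\nabla w|\le\varepsilon|x|w$, and $w=1$ outside $D(\lambda)$. The function $v$ vanishes on $D(\lambda_0)$, where $\lambda_0=\lambda-5\varepsilon^{-1}\log\ell$. Define
$$\mathcal E=n\int|\nabla\psi|^2w\,d\mu,\qquad\|f\|_w^2=\int\big(|\nabla f|^2+(1+|x|^2)f^2\big)w\,d\mu.$$
Since $w=\ell^{-5}$ on $\{|x|^2\le8\}$ and $\ell^{-5}n\|\psi\|_2^2\le\ell^{-5}F\le\mathcal E$, inequality (13) gives
$$n\|\psi\|_w^2\le C\mathcal E,\tag{14}$$
with $C$ independent of $\varepsilon$. In probabilistic statements, $\mathcal E$ is evaluated at $\widetilde{\mathbf X}$.

**Proposition 6.** *For a suitable numerical $\varepsilon$, we have $\mathbb E\exp\big(\ell^{-3/5}\mathcal E\,\mathbb 1_\Omega\big)\le C$.*

*Proof.* We first work with an admissible configuration. By (10),
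$$\mathcal E\le1+2n\int v\psi\,d(\nu-\mu)+2n\int(v-v\circ T)\,\psi\circ T\,d\mu.\tag{15}$$
If $v(z)\ne v(T(z))$, the segment $[z,T(z)]$ meets $D(\lambda)$. By Lemma 4 it has length at most $h$, the point $z$ is in $D(\lambda+1)$, and
$$|v(z)-v(T(z))|\le2\varepsilon(1+|z|)\,w(z)|\nabla\psi(z)|,\qquad|\psi(T(z))|\le|\psi(z)|+h|\nabla\psi(z)|.$$
The last term of (15) is thus at most $C\varepsilon n\|\psi\|_w^2$. By (14), we can fix $\varepsilon$ so that it is at most $\mathcal E/2$.

We split the other integral in (15) between
$$U=D(\ell-\log\ell)\setminus D(\lambda_0)\qquad\text{and}\qquad U'=D(\ell-\log\ell)^c.$$
Let $N$ and $N'$ be the numbers of points in $U$ and $U'$. Since $n\mu(U')=\ell$ and $|x|^2\ge\ell$ on $U'$, Lemma 4(c), the Cauchy–Schwarz inequality and (14) give
$$n\int_{U'}v\psi\,d(\nu-\mu)\le C\ell^{-4/5}N'+C\sqrt{\mathcal E}.$$

Define $a$ by $ne^{-\lambda_0}=\ell^{2a}$, so that $a$ is a numerical constant and $n\mu(U)\le\ell^{2a}$. Let $r=\ell^{-a-3}$, and let $\Lambda_yf$ be the Lebesgue average of $f$ on $B(y,r)$. Convexity of $\Phi$ gives $\psi(y)\le\Lambda_y\psi+r^2$. Integrating $\nabla\psi$ along segments of length at most $r$ gives
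$$\int_U|\Lambda_y\psi-\psi(y)|^2d\mu(y)\le2r^2F/n.$$
Consequently,
$$n\int_Uv\psi\,d(\nu-\mu)\le\sqrt n\;\Xi(\psi)+r^2N+1,\qquad\text{where }\ \Xi(f)=\sqrt n\int_Uv(y)\,\Lambda_yf\,d(\nu-\mu)(y).$$
Let $\|\cdot\|_*$ be the Hilbert norm dual to $\|\cdot\|_w$. By (14), $\sqrt n\,\Xi(\psi)\le C\|\Xi\|_*\sqrt{\mathcal E}$. Collecting the terms of (15),
$$\mathcal E\le C\big(1+\|\Xi\|_*^2+r^2N+\ell^{-4/5}N'\big).\tag{16}$$

We now estimate $\Xi$. The average of $f$ on $B(y,t)$ has $t$-derivative at most $(\pi t^2)^{-1}\int_{B(y,t)}|\nabla f|\,dz$ in absolute value. So the averages at radii $r$ and $\ell^{-1/2}$ differ by at most
$$\int_{B(y,\ell^{-1/2})}\frac{|\nabla f(z)|}{\max(r,|z-y|)}\,dz.$$
For $y\in U$, the function $w\rho$ varies by a bounded factor on $B(y,\ell^{-1/2})$, and $|z|^2\ge\ell$ there. The Cauchy–Schwarz inequality yields
$$|\Lambda_yf|^2\le C\log\ell\int_{B(y,\ell^{-1/2})}(|\nabla f|^2+\ell f^2)\,dz\le\frac{C\log\ell}{w(y)\rho(y)}\,\|f\|_w^2.\tag{17}$$

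For the random sample, $\Xi$ is a sum of $n$ independent centered vectors in a Hilbert space. The set $U$ has area $O(\log\ell)$, and $\rho\ge c\ell/n$ on $U$. By (17), the summands have norm at most $\tau=C\sqrt{\log\ell/\ell}$, and their second moments add up to at most $\sigma^2=C(\log\ell)^2$. Bernstein's inequality in Hilbert space [19] states that
$$\mathbb P(\|\Xi\|_*\ge s)\le2\exp\big(-s^2/(2\sigma^2+2\tau s)\big).$$
The counts are binomial, with $\mathbb Ee^{r^2N}\le2$ and $\mathbb E\exp(\ell^{-4/5}N')\le\exp(2\ell^{1/5})$. Hence (16) implies, for $\ell^{3/5}\le y\le\ell^{21/10}$,
$$\mathbb P(\mathcal E\mathbb 1_\Omega>y)\le2\exp\Big(-c\min\Big(\frac y{(\log\ell)^2},\sqrt{\frac{y\ell}{\log\ell}}\Big)\Big)+Ce^{-cy}\le Ce^{-2y\ell^{-3/5}}.$$
For larger $y$, the last bound follows from $\mathcal E\le\widetilde F_n$ and (9). Integration in $y$ concludes the proof. □

## §4. Linearization and concentration

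Let $\mathrm L=\Delta-x\cdot\nabla$, and let $(H_\alpha)_{\alpha\in\mathbb N^2}$ be the orthonormal Hermite polynomials, so that $-\mathrm LH_\alpha=|\alpha|H_\alpha$. The Mehler kernel $p_s(x,y)=\sum_\alpha e^{-s|\alpha|}H_\alpha(x)H_\alpha(y)$ satisfies, with $\tau=\tanh(s/2)$,
$$p_s(x,y)\sqrt{\rho(x)\rho(y)}=\frac1{2\pi(1-e^{-2s})}\exp\Big(-\frac\tau8|x+y|^2-\frac1{8\tau}|x-y|^2\Big).\tag{18}$$
In particular $\sum_{|\alpha|\le K}H_\alpha(x)^2\le e\,p_{1/K}(x,x)\le CKe^{|x|^2/2}$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $D(\lambda)$ and to 0 outside $D(\lambda+1)$, such that $|\nabla\chi|^2+|\nabla^2\chi|\le C\ell$. With $I=\{\alpha:1\le|\alpha|\le K\}$, define
$$Y=\Big(\frac{\chi H_\alpha}{\sqrt{|\alpha|}}\Big)_{\alpha\in I},\qquad Q(\mathbf x)=n\Big|\int Y\,d(\nu-\mu)\Big|^2,\qquad u=\sum_{\alpha\in I}\frac{H_\alpha}{|\alpha|}\int\chi H_\alpha\,d(\nu-\mu).$$
A polynomial $f$ of degree at most $K$ satisfies $\|\nabla f\|_2^2\le K\|f\|_2^2$. Therefore, for such $f$ and $j=0,1,2$,
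$$|Y(x)|^2\le CK\chi(x)^2e^{|x|^2/2}\le Cn\ell^{-94},\qquad\|\nabla^j(\chi f)\|_\infty^2\le Cn\ell^{-82}\|f\|_2^2.\tag{19}$$
Expanding the square,
$$Q(\mathbf x^{i,y})-Q(\mathbf x)=2(\chi u)(y)-2(\chi u)(x_i)+\tfrac1n|Y(y)-Y(x_i)|^2.\tag{20}$$

**Lemma 7.** *For an admissible configuration, $\eta=\psi-\chi u$ satisfies $n\|\eta\|_2^2\le C(1+\mathcal E)/\ell$. Moreover $\|\chi u\|_\infty+\|\nabla(\chi u)\|_\infty\le\ell^{-30}$.*

*Proof.* Let $f$ be a centered polynomial of degree at most $K$ with $\|f\|_2=1$, and let $\zeta=(-\mathrm L)^{-1}f$. Then
$$\int f(\psi-u)\,d\mu=\int\nabla\zeta\cdot\nabla\psi\,d\mu-\int\chi\zeta\,d(\nu-\mu).$$
Since $T$ sends $\mu$ to $\nu$, Taylor's formula and (19) show that the last integral differs from $\int\nabla(\chi\zeta)\cdot\nabla\psi\,d\mu$ by at most $\|\nabla^2(\chi\zeta)\|_\infty F/n\le C\ell^{-36}/\sqrt n$.

The functions $\zeta$, $\nabla\zeta$, $\nabla^2\zeta$ have $\mathrm L^2(\mu)$-norm at most 1. Apply (13) with weight 1 to $\zeta$, $\partial_j\zeta$ and $x_j\zeta$. This gives $\||x|\nabla\zeta\|_2+\||x|^2\zeta\|_2\le C$, and hence $\|\nabla((1-\chi)\zeta)\|_2\le C\ell^{-1/2}$. This gradient vanishes wherever $w\neq1$, so that
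$$\Big|\int\nabla\big((1-\chi)\zeta\big)\cdot\nabla\psi\,d\mu\Big|\le C\sqrt{\mathcal E/(n\ell)}.$$

The Hermite components of $\psi$ of degree larger than $K$ have total squared norm at most $F/(nK)\le2/(n\ell)$. Taking the supremum over $f$, we obtain $n\|\psi-u\|_2^2\le C(1+\mathcal E)/\ell$. By (14), $n\|(1-\chi)\psi\|_2^2\le C\mathcal E/\ell$. The first claim follows from $\eta=\chi(\psi-u)+(1-\chi)\psi$. We also get $n\|u\|_2^2\le C\ell^5$, and (19) gives the second claim. □

The next inequality uses finite differences in the bulk and gradients at the edge. Put $B=D(\lambda+2)$.

**Lemma 8.** *For every bounded Lipschitz function $f$ on $\mathbb R^2$,*
$$\operatorname{Var}_\mu f\le C\int_B\int_B\big(f(x)-f(y)\big)_+^2\,d\mu(x)\,d\mu(y)+\frac C\ell\int_{D(\lambda+1)^c}|\nabla f|^2d\mu.$$

*Proof.* We may assume that $\int_Bf\,d\mu=0$. The double integral then equals $\mu(B)\int_Bf^2d\mu$. Let $0\le\chi_1\le1$ vanish on $D(\lambda+1)$ and equal 1 outside $B$, with $|\nabla\chi_1|^2\le C\ell$. Inequality (13) with weight 1, applied to $\chi_1f$, gives
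$$\ell\int_{B^c}f^2d\mu\le32\int_{D(\lambda+1)^c}|\nabla f|^2d\mu+C\ell\int_Bf^2d\mu.\qquad\square$$

Set $Q_n=Q(X_1,\dots,X_n)=Q(\widetilde{\mathbf X})$ and $Z=\widetilde F_n-Q_n$. We regard $Z$ as a Lipschitz function of $(X_1,\dots,X_n)$. By (19), $|Z|\le n^2$.

**Proposition 9.** *For $0\le y\le\ell^{5/2}$,*
$$\mathbb P\big(|Z-\mathbb EZ|\ge y\big)\le C\exp(-\ell^{1/6}y).$$
*In particular $\operatorname{Var}Z\le C\ell^{-1/3}$.*

*Proof.* Denote by $\mathbb E_i$, $\operatorname{Var}_i$, $\operatorname{Ent}_i$ the operations in the variable $X_i$ alone, and by $Z^{i,y}$ the value of $Z$ when $X_i$ is replaced by $y$. By Lemma 8, $\operatorname{Var}_iZ\le C\,\mathbb E_iV_i$, where
$$V_i=\mathbb 1_B(X_i)\int_B(Z-Z^{i,y})_+^2\,d\mu(y)+\frac1\ell\,\mathbb 1_{D(\lambda+1)^c}(X_i)\,|\nabla_iZ|^2.$$
We first show that, almost surely on $\Omega$,
$$\sum_{i=1}^nV_i\le C(1+\mathcal E)/\ell.\tag{21}$$

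If $X_i\notin D(\lambda+1)$, then $\nabla_iQ_n=0$, and (12) gives $|\nabla_iZ|^2\le4n\int_{A_i}|\nabla\psi|^2d\mu$. By Lemma 4, the cell $A_i$ lies outside $D(\lambda)$. The gradient terms therefore add up to at most $4\mathcal E/\ell$.

If $X_i,y\in B$, then (11), (20) and Lemma 4(b) give
$$Z-Z^{i,y}\le2\eta(X_i)-2\eta(y)+\delta(y)^2+\tfrac2n|Y(X_i)|^2+\tfrac2n|Y(y)|^2.$$
We square, integrate in $y$ and sum in $i$. The terms $\eta(y)$ and $\delta(y)^2$ are handled by Lemmas 7 and 4.

For the term $\eta(X_i)$, note that $T(z)\in B$ implies $z\in D(\lambda+3)$ and $|T(z)-z|\le\delta(z)$. In that case
$$|\eta(T(z))|\le|\eta(z)|+\delta(z)^2+\ell^{-30}|\nabla\psi(z)|.$$
Hence
$$\sum_i\mathbb 1_B(X_i)\,\eta(X_i)^2=n\int(\mathbb 1_B\eta^2)\circ T\,d\mu\le C(1+\mathcal E)/\ell.$$
The same displacement bound and (19) give $\int|Y|^2d(\nu+\mu)\le CK\ell$. The two remaining terms thus contribute at most $n^{-1}\|Y\|_\infty^2\,CK\ell\le1/\ell$. This proves (21).

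We now apply the entropy method. Let $m$ be a median of $Z$, and let $\widehat Z$ be $Z-m$ truncated to $[-\ell^3,\ell^3]$. Let $g=\theta\widehat Z$ with $|\theta|\le\ell^{1/6}$. The variational formula for entropy and the inequality $xe^x-e^x+1\le\frac12x^2e^{x_+}$ give
$$\operatorname{Ent}_i(e^g)\le\tfrac12\,\theta^2\,e^{\sup_ig}\operatorname{Var}_i\widehat Z,\tag{22}$$
where the supremum is over $X_i$. Moreover $\operatorname{Var}_i\widehat Z\le\operatorname{Var}_iZ$.

Let $\Omega_i$ be the event that $\sup_i\widetilde F_n\le\ell^5$. It does not depend on $X_i$, and it is contained in $\Omega$ up to a null set. On $\Omega_i$, Lemma 5 together with (19), (20) and Lemma 7 shows that $Z$ oscillates by at most $C\ell^{-4/5}$ as $X_i$ varies. Therefore
$$\operatorname{Ent}_i(e^g)\le C\theta^2\,\mathbb E_i(\mathbb 1_\Omega V_ie^g)\qquad\text{on }\Omega_i.$$
On $\Omega_i^c$ we have $\widetilde F_n\ge\ell^5/2$, because $\sqrt F$ is 1-Lipschitz and $D(\lambda_+)$ has diameter $O(\sqrt\ell)$. So $\mathbb P(\Omega_i^c)\le e^{-\ell^5/6}$ by (9). Since $|g|\le\ell^4$, these events contribute at most $\theta^2\ell^{-1}\mathbb Ee^g$ to the sum over $i$ of the expectations of (22).

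By tensorization of entropy and (21),
$$\operatorname{Ent}(e^g)\le\frac{C\theta^2}\ell\,\mathbb E\big[(1+\mathcal E\mathbb 1_\Omega)e^g\big].$$
Use the duality inequality $\mathbb E(We^g)\le\operatorname{Ent}(e^g)+\mathbb Ee^g\log\mathbb Ee^W$ with $W=\ell^{-3/5}\mathcal E\mathbb 1_\Omega$. By Proposition 6,
$$\operatorname{Ent}(e^g)\le C\theta^2\ell^{-2/5}\big(\operatorname{Ent}(e^g)+\mathbb Ee^g\big).$$
As $\theta^2\ell^{-2/5}\le\ell^{-1/15}$, the entropy on the right can be absorbed. Herbst's argument then gives
$$\log\mathbb Ee^{\theta(\widehat Z-\mathbb E\widehat Z)}\le C\theta^2\ell^{-2/5}\le1.$$

Thus $\mathbb P(|\widehat Z-\mathbb E\widehat Z|\ge y)\le2e^{1-\ell^{1/6}y}$. Since $0$ is a median of $\widehat Z$, we have $|\mathbb E\widehat Z|\le3\ell^{-1/6}$. Hence $\mathbb P(\widehat Z\ne Z-m)\le e^{-\ell^3}$, and the bound $|Z|\le n^2$ allows us to remove the truncation in both assertions. □

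## §5. The quadratic statistic

Let $\Sigma$ be the covariance matrix of $Y(X_1)$, with eigenvalues $\beta_1\ge\beta_2\ge\cdots$. Let $a_1\ge a_2\ge\cdots$ list the numbers $1/k$, $1\le k\le K$, each repeated $k+1$ times. Let $J$ be the number of terms with $k\le\ell/4$.

**Lemma 10.** *We have $\beta_j\le a_j$ for all $j$, and $\beta_j\ge(1-2n^{-1/10})a_j$ for $j\le J$. Moreover*
$$\operatorname{tr}\Sigma^2=\log\frac\ell2+1+\gamma+\frac{\pi^2}6+O\Big(\frac{\log\ell}\ell\Big).$$

*Proof.* The quadratic form of $\Sigma$ at $(c_\alpha)$ is $\operatorname{Var}_\mu(\chi f)$, where $f=\sum c_\alpha H_\alpha/\sqrt{|\alpha|}$. It is at most $\|f\|_2^2=\sum c_\alpha^2/|\alpha|$. If $\deg f\le\ell/4$, Hölder's inequality and hypercontractivity give
$$\|(1-\chi)f\|_2\le e^{-\lambda/4}\,3^{\ell/8}\|f\|_2\le n^{-1/10}\|f\|_2.$$
The eigenvalue bounds follow from the min–max principle.

Let $\Pi_k$ be the projection on the Hermite polynomials of degree $k$, and $P_s=e^{s\mathrm L}$. Put
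$$\mathcal R=\sum_{k\ge1}\frac{\Pi_k}k=\int_0^\infty(P_s-\Pi_0)\,ds,\qquad\mathcal R_K=\sum_{k=1}^K\frac{\Pi_k}k.$$
In the rest of this proof, $\|\cdot\|$ is the Hilbert–Schmidt norm. Since $|\mathbb EY(X_1)|^2\le\operatorname{Var}_\mu\chi\le e^{-\lambda}$, we have $\|\Sigma\|=\|\chi\mathcal R_K\chi\|+O(e^{-\lambda})$. By (18),
$$\int_{D(t)}p_s(x,x)\,d\mu(x)=\frac{1-e^{-t\tau}}{(1-e^{-s})^2},\qquad\tau=\tanh(s/2).\tag{23}$$
For $k>K$ we have $k^{-2}\le C\int_0^{1/K}se^{-ks}ds$. So (23) yields $\|\chi(\mathcal R-\mathcal R_K)\|^2\le C\ell/K$. It remains to evaluate $\|\chi\mathcal R\chi\|^2$, which lies between $\|\mathbb 1_{D(\lambda)}\mathcal R\mathbb 1_{D(\lambda)}\|^2$ and $\|\mathbb 1_{D(\lambda+1)}\mathcal R\|^2$.

Write $D=D(\lambda)$. We first bound $\|\mathbb 1_D\mathcal R\mathbb 1_{D^c}\|$. For $y\notin D$ and $s\le1$, formula (18) gives
$$p_s(x,y)^2\rho(x)\rho(y)\le Cs^{-2}\exp\Big(-\frac{\lambda\tau}2-\frac{|x-y|^2}{8\tau}\Big).$$
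For fixed $z$, the set of $x\in D$ with $x+z\notin D$ has area at most $C\sqrt\lambda\,|z|$. Hence
$$\|\mathbb 1_DP_s\mathbb 1_{D^c}\|\le C\lambda^{1/4}s^{-1/4}e^{-c\lambda s},\qquad s\le1.$$
Also $\|\mathbb 1_D\Pi_0\mathbb 1_{D^c}\|\le e^{-\lambda/2}$, and for $s\ge1$,
$$\|(P_s-\Pi_0)\mathbb 1_{D^c}\|\le e^{1-s}\|P_1\mathbb 1_{D^c}\|\le Ce^{-s-c\lambda}.$$
Integration in $s$ gives $\|\mathbb 1_D\mathcal R\mathbb 1_{D^c}\|^2\le C/\lambda$.

Finally, let $q(s)=(1-e^{-s})^{-2}-1=\sum_{k\ge1}(k+1)e^{-ks}$. By (23),
$$\|\mathbb 1_{D(t)}\mathcal R\|^2=\int_0^\infty s\Big[q(s)(1-e^{-t\tau})-(e^{-t\tau}-e^{-t})\Big]ds.$$
The second term contributes $O(t^{-2})$. Since $0\le s/2-\tau\le s^3$, replacing $\tau$ by $s/2$ in the first term also costs $O(t^{-2})$. With $b=t/2$, what is left is
$$\sum_{k\ge1}(k+1)\Big(\frac1{k^2}-\frac1{(k+b)^2}\Big)=\frac{\pi^2}6+\sum_{k\ge1}\Big(\frac1k-\frac1{k+b}\Big)+\sum_{k\ge1}\frac{b-1}{(k+b)^2}.$$
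This equals $\frac{\pi^2}6+\log b+\gamma+1+O(1/b)$. Taking $t=\lambda$ and $t=\lambda+1$ completes the proof. □

Expanding the square in $Q_n$ gives $\mathbb EQ_n=\operatorname{tr}\Sigma\le2K$ and
$$\operatorname{Var}Q_n=2\big(1-\tfrac1n\big)\operatorname{tr}\Sigma^2+\tfrac1n\operatorname{Var}\big(|Y(X_1)-\mathbb EY(X_1)|^2\big).$$
The last term is at most $1/\ell$ by (19). Together with Lemma 10, Proposition 9 and (9), this proves (7).

We use the following theorem of A. Yu. Zaitsev [22, Theorem 1.1], put in coupling form by Strassen's theorem. Let $\zeta_1,\dots,\zeta_N$ be independent centered vectors in $\mathbb R^k$ such that, for all $a,b\in\mathbb R^k$ and all integers $m\ge3$,
$$\big|\mathbb E\langle\zeta_i,a\rangle^2\langle\zeta_i,b\rangle^{m-2}\big|\le\tfrac12\,m!\,(\tau|b|)^{m-2}\,\mathbb E\langle\zeta_i,a\rangle^2.$$
Then, for each $y>0$, their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $y$ with probability at most $Ck^{5/2}\exp(-cy/(k^{5/2}\tau))$. The hypothesis holds for vectors bounded by $\tau$. It also holds, with $\tau=C\beta$, for $\beta(g^2-1)$ where $g$ is standard normal and $\beta>0$.

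**Proposition 11.** *The sample and $S_n$ can be coupled so that*
$$\mathbb P\big(|\overline F_n-S_n|>\ell^{-1/15}\big)\le Ce^{-c\ell^{1/10}}.$$

*Proof.* Apply Zaitsev's theorem to the vectors $n^{-1/2}(Y(X_i)-\mathbb EY(X_i))$, with $k\le\ell^{12}$, $\tau=C\ell^{-47}$ and $y=\ell^{-5}$. The Gaussian vector has covariance $\Sigma\le\mathrm{Id}$ and $\operatorname{tr}\Sigma\le2K$. Its norm is therefore at most $C\ell^3$ outside an event of probability $e^{-\ell^6}$. We obtain independent standard normal variables $g_j$ such that
$$\mathbb P\Big(\Big|Q_n-\mathbb EQ_n-\sum_j\beta_j(g_j^2-1)\Big|>\frac1\ell\Big)\le e^{-\ell^5}.\tag{24}$$

By Lemma 10, replacing $\beta_j$ by $a_j$ for $j\le J$ changes the sum by at most $1/\ell$, outside an event of probability $e^{-\ell}$. The resulting sum over $j\le J$ has the law of the sum in (6).

For $j>J$ we have $\beta_j\le4/\ell$, and by Lemma 10,
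$$2\sum_{j>J}\beta_j^2=2\operatorname{tr}\Sigma^2-2\sum_{k\le\ell/4}\frac{k+1}{k^2}+O\Big(\frac1\ell\Big)=2\log(2e)+O\Big(\frac{\log\ell}\ell\Big).$$
Zaitsev's theorem in dimension one now couples the sum over $j>J$ with $\sqrt{2\log(2e)}\,\xi_0$, independently of $(g_j)_{j\le J}$. The distance is at most $2\ell^{-1/2}$ outside an event of probability $Ce^{-c\sqrt\ell}$.

We glue these couplings. It remains to use (8), (9), and Proposition 9 with $y=\frac12\ell^{-1/15}$. □

## §6. The Laplace transform and the tails

To integrate Proposition 11 against exponentials, we need an a priori bound in terms of the variance. The following lemma is a semiconcave variant of the small deviation inequality of G. Paouris and P. Valettas [18] for convex functions. Stochastic control was applied to that inequality by W.-K. Chen [12].

**Lemma 12.** *For $0\le t<\frac12$,*
$$\log\mathbb Ee^{t\overline F_n}\le\frac{t^2\operatorname{Var}F_n}{2(1-2t)}.$$

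*Proof.* The function $F(\mathbf x)-|\mathbf x|^2$ is an infimum of affine functions on $\mathbb R^{2n}$. Hence, for almost every $\mathbf x$ and all $\mathbf y$,
$$F(\mathbf x+\mathbf y)\le F(\mathbf x)+\nabla F(\mathbf x)\cdot\mathbf y+|\mathbf y|^2.$$
Let $(\mathbf B_s)$ be Brownian motion in $\mathbb R^{2n}$ with filtration $(\mathcal F_s)$, and set $M_s=\mathbb E(\nabla F(\mathbf B_1)\mid\mathcal F_s)$. By the Clark–Ocone formula, $\operatorname{Var}F_n=\int_0^1\mathbb E|M_s|^2ds$.

The Boué–Dupuis formula [8] states that, for bounded measurable $f$,
$$\log\mathbb Ee^{f(\mathbf B_1)}=\sup_b\,\mathbb E\Big[f\Big(\mathbf B_1+\int_0^1b_s\,ds\Big)-\frac12\int_0^1|b_s|^2ds\Big],$$
where $b$ ranges over progressively measurable square-integrable drifts. For $f=\min(tF,A)$, the expectation on the right is at most
$$t\,\mathbb EF_n+\mathbb E\int_0^1\Big(tM_s\cdot b_s-\big(\tfrac12-t\big)|b_s|^2\Big)ds\le t\,\mathbb EF_n+\frac{t^2\operatorname{Var}F_n}{2(1-2t)}.$$
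Let $A\to\infty$. □

**Proof of Theorem 1.** We first show that, for every fixed $t<\frac12$,
$$\mathbb Ee^{t\overline F_n}\le\ell^{C_t}.\tag{25}$$
For $t\ge0$, this follows from Lemma 12 and (7). Let $t<0$. Only the event $\{\overline F_n\le0\}$ matters, and there (8) and (9) give
$$\overline F_n\ge(Z-\mathbb EZ)+(Q_n-\mathbb EQ_n)-2.$$
We always have $e^{t\overline F_n}\le e^{C|t|\ell^2}$. We may therefore discard the event in (24) and the event $\{|Z-\mathbb EZ|>\ell^{5/2}\}$, whose probabilities are at most $Ce^{-\ell^{8/3}}$. On the remaining event, the expectation of $e^{2t(Z-\mathbb EZ)}$ is bounded by Proposition 9, while
$$\mathbb E\exp\Big(2t\sum_j\beta_j(g_j^2-1)\Big)\le e^{4t^2\operatorname{tr}\Sigma^2}.$$
The Cauchy–Schwarz inequality and Lemma 10 give (25).

Next, put $z=-2t$ and $m=\lfloor\ell/4\rfloor$. Then
$$\mathbb Ee^{tS_n}=(2e)^{t^2}\prod_{k=1}^m\Big[\Big(1+\frac zk\Big)^{k+1}e^{-z(k+1)/k}\Big]^{-1/2}.$$
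The Weierstrass products
$$G(1+z)=(2\pi)^{z/2}e^{-(z+(1+\gamma)z^2)/2}\prod_{k\ge1}\Big(1+\frac zk\Big)^ke^{-z+z^2/(2k)},\qquad\frac1{\Gamma(1+z)}=e^{\gamma z}\prod_{k\ge1}\Big(1+\frac zk\Big)e^{-z/k}$$
and the expansion $\sum_{k\le m}1/k=\log m+\gamma+O(1/m)$ yield
$$\mathbb Ee^{tS_n}=\Psi(t)\,\ell^{t^2}\big(1+O(1/\ell)\big).\tag{26}$$

Use the coupling of Proposition 11. Outside the exceptional event, $e^{t\overline F_n}=e^{tS_n}(1+O(\ell^{-1/15}))$. On the exceptional event, apply Hölder's inequality with an exponent $p>1$ such that $pt<\frac12$. By (25) and (26), both expectations there are smaller than every power of $1/\ell$. This proves (i) for $t<\frac12$.

Let $\bar X$ be the sample mean. As $\mu$ is centered,
$$F_n=n|\bar X|^2+F(X_1-\bar X,\dots,X_n-\bar X).\tag{27}$$
The two terms are independent, and the first is exponential with mean 2. Hence $\mathbb Ee^{tF_n}=\infty$ for $t\ge\frac12$.

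We turn to (ii). The variable $S_n$ also has an independent exponential summand of mean 2, namely $\xi_1$. So $x\mapsto e^{x/2}\mathbb P(S_n>x)$ is nondecreasing. By the central limit theorem, $\mathbb P(S_n>0)\to\frac12$. It follows that, for $x\ge0$,
$$\mathbb P(S_n>x)\ge ce^{-x/2},\qquad\mathbb P(S_n>x\pm\ell^{-1/15})=\big(1+O(\ell^{-1/15})\big)\mathbb P(S_n>x).$$
Proposition 11 gives the first limit.

All the summands of $S_n$ have log-concave densities, so $\phi(x)=\log\mathbb P(S_n\le x)$ is concave. The sum in (6) is negative with probability tending to $\frac12$. The Gaussian summand therefore gives $\phi(-x)\ge-C(1+x^2)$ for $x\ge0$. By concavity,
$$\phi'(-x)\le\frac{\phi(-x)-\phi(-2x-1)}{x+1}\le C(1+x).$$
For $x\le\ell^{1/25}$, a shift by $\ell^{-1/15}$ thus changes $\mathbb P(S_n\le-x)$ by a factor $1+o(1)$. This probability is at least $e^{-C\ell^{2/25}}$, which dominates $e^{-c\ell^{1/10}}$. Proposition 11 gives the second limit. □

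**Proof of Corollary 2.** By Theorem 1(ii), we may replace $\overline F_n$ by $S_n$.

Tilt the law of $S_n$ by $e^{tS_n}$. Up to an additive constant, the tilted law is that of $\sqrt{2\log(2e)}\,\xi_0+\sum_{k\le m}\xi_k/(k-2t)$. Its mean is $2t\log\ell+O(1)$ and its variance is $2\log\ell+O(1)$. Its characteristic function at $s$ has modulus at most $e^{-s^2}\ell^{-c_t\min(s^2,1)}$. By the central limit theorem and Fourier inversion, the tilted density $f_t$ satisfies
$$\sqrt{4\pi\log\ell}\;f_t(2t\log\ell+y)\to1$$
for each $y$, with a uniform bound. For $t>0$,
$$\mathbb P(S_n>2t\log\ell)=\ell^{-2t^2}\,\mathbb Ee^{tS_n}\int_0^\infty e^{-ty}f_t(2t\log\ell+y)\,dy,$$
and (26) gives (i). For $t<0$, the integral runs over $(-\infty,0)$ instead.

For (ii), let $S_n'=S_n-\xi_1$. Then
$$\mathbb P(S_n>x)=e^{-x/2}\,\mathbb E\Big[e^{S_n'/2}\min\big(1,e^{(x-S_n')/2}\big)\Big].$$
Under the tilt by $e^{S_n'/2}$, the variable $S_n'$ has mean $\log\ell+O(1)$ and variance $O(\log\ell)$. By Chebyshev's inequality, the minimum may be replaced by 1, uniformly in $x\ge(1+\varepsilon)\log\ell$. Finally, by Stirling's formula,
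$$\big(\mathbb Ee^{S_n'/2}\big)^2=\sqrt{2e}\;\frac{m^{m+2}}{m!}\exp\Big(-\sum_{k=1}^m\frac{k+1}k\Big)\sim\Big(\frac{e^{1-2\gamma}}{4\pi}\,\ell\Big)^{1/2}.\qquad\square$$

**Proof of Theorem 3(i).** By (27), $e^{x/2}\mathbb P(\overline F_n>x)$ is nondecreasing in $x$. Its value at $0$ tends to $\frac12$ by Theorem 1(ii), which gives the lower bound.

Let $\sigma^2=\operatorname{Var}F_n$. By Lemma 12 and Chernoff's bound,
$$\mathbb P\big(\overline F_n>\sigma\sqrt{2y}+2y\big)\le e^{-y},\qquad y\ge0.$$
If $x=\sigma\sqrt{2y}+2y$, then $y\ge\frac12(x-\sigma\sqrt x)$. Since $\sigma^2\le4\log\ell$ by (7), the upper bound follows. □

## §7. Lower deviations at the scale of the mean

This section is independent of the preceding ones. It follows the subdivision method used for the mean cost in [3, 10], with a mesh adapted to the size of the deviation.

For an open square $q$ and finite measures $\nu,\nu'$ on $q$, let $\mathrm{Wb}_q^2(\nu,\nu')$ be the infimum of $\int|x-y|^2d\pi$ over the measures $\pi$ on $\bar q\times\bar q$ whose marginals, restricted to $q$, are $\nu$ and $\nu'$. Then $\mathrm{Wb}_q$ is a distance [15]. Cutting transport segments at the boundaries shows that, for disjoint squares,
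$$\sum_q\mathrm{Wb}_q^2(\nu|_q,\nu'|_q)\le\mathrm W_2^2(\nu,\nu').$$

Let $U_1,\dots,U_N$ be independent and uniform on the unit square, and set $b_N=\mathrm{Wb}\big(\sum_i\delta_{U_i},N\,dx\big)$. L. Ambrosio, M. Goldman and D. Trevisan [3] proved that (1) persists for this cost, that is, $\mathbb Eb_N^2\sim(\log N)/(4\pi)$. Since $b_N$ is a 1-Lipschitz function of the points, its variance is bounded by the Poincaré inequality. Hence $b_N^2/\log N\to1/(4\pi)$ in probability.

A dilation about the center of the square, stopped at the boundary, shows that
$$\mathrm{Wb}^2(N\,dx,m\,dx)\le C(N-m)^2/m\qquad\text{for }|N-m|\le m/2.$$
By the triangle inequality, the convergence in probability also holds for a Poisson sample of intensity $m\to\infty$ compared with $m\,dx$.

Fix $0<b<1$ and consider the grid of open squares of side $\omega=n^{-b/2}$. Let $\mathcal Q$ be the family of those with $m_q=n\mu(q)\ge\ell$, and let $M$ be their number. On each of them, $\rho$ is a product density which varies by a factor $1+o(1)$, uniformly in $q$. The coordinatewise monotone map sending $\mu_q=\mu(\cdot\mid q)$ to the uniform law on the unit square therefore multiplies distances by $(1+o(1))/\omega$.

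For $x\in q\in\mathcal Q$ we have $m_q\sim n^{1-b}e^{-|x|^2/2}/(2\pi)$. Consequently $M$ has order $\ell n^b$, the $n\mu$-mass outside these squares is $O(\ell n^b)$, and
$$\sum_{q\in\mathcal Q}\frac{\omega^2\log m_q}{4\pi}\sim\frac12\int_0^{(1-b)\ell}\big((1-b)\ell-s\big)\,ds=\frac{(1-b)^2\ell^2}4.\tag{28}$$

**Proof of Theorem 3(ii).** Suppose first that $b<1-c$. Replace the sample by a Poisson process of intensity $n\mu$. Let $B_q$ be the cost $\mathrm{Wb}_q^2$ between its restriction to $q$ and $n\mu|_q$. The $B_q$ are independent. For fixed $\varepsilon>0$ and large $n$, each of the events
$$B_q<(1-\varepsilon)\,\frac{\omega^2\log m_q}{4\pi}$$
has probability at most $\varepsilon$. By Hoeffding's inequality, at most $2\varepsilon M$ of them occur, outside an event of probability $e^{-2\varepsilon^2M}$. In that case, (28) gives
$$\sum_qB_q\ge\big(\tfrac14(1-b)^2-C\varepsilon\big)\ell^2>\tfrac14c^2\ell^2,$$
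provided $\varepsilon$ is small enough. The process has exactly $n$ points with probability at least $1/(3\sqrt n)$. Conditionally on this event it is our sample, and $F_n\ge\sum_qB_q$. Thus
$$\mathbb P\big(F_n\le\tfrac14c^2\ell^2\big)\le3\sqrt n\,e^{-2\varepsilon^2M}\le e^{-n^b}.$$

Suppose now that $b>1-c$. We decompose $n\mu$ into measures $\nu_j$ with positive integer masses $n_j$. Take first the measures $\lfloor m_q\rfloor\mu_q$, $q\in\mathcal Q$, and the restriction of $n\mu$ to $D(\ell)^c$, which has mass 1. The remainder is atomless, is supported in $D(\ell)$, and has integer mass $O(\ell n^b)$. Cut it into consecutive pieces of mass 1 along a Hilbert curve filling the square circumscribed to $D(\ell)$. This curve is $\frac12$-Hölder with constant $O(\sqrt\ell)$, so the squared diameters of the pieces add up to $O(\ell)$. The total number of measures $\nu_j$ is $M'=O(\ell n^b)$.

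Generate each $X_i$ by first drawing a label $j$ with probability $n_j/n$, and then a point with law $\nu_j/n_j$. Let $A$ be the event that every label $j$ occurs exactly $n_j$ times. This is the most likely of at most $(n+1)^{M'}$ multinomial outcomes, so $\mathbb P(A)\ge(n+1)^{-M'}$.

On $A$, transport each $\nu_j$ to the points with label $j$. The pieces of mass 1, including the unbounded one, have total expected cost $O(\ell)$. By (1) for the uniform law and (28),
$$\mathbb E(F_n\mid A)\le\big(1+o(1)\big)\tfrac14(1-b)^2\ell^2.$$
Since $1-b<c$, Markov's inequality bounds $\mathbb P(F_n\le\frac14c^2\ell^2\mid A)$ away from zero. Hence
$$\mathbb P\big(F_n\le\tfrac14c^2\ell^2\big)\ge\exp\big(-O(\ell^2n^b)\big).$$
Letting $b$ tend to $1-c$ from either side completes the proof. □
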